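\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aA}{\mathbf{a}}
\newcommand{\bB}{\mathbf{b}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigOtil}{\widetilde{\mathcal{O}}}
\newcommand{\mnorm}[1]{\|#1\|_{\infty}}
\newcommand{\slack}{\operatorname{sl}}
\newcommand{\rt}{\operatorname{root}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf On Robust Optimal Transport:\\ Exact Computation in Almost-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

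\begin{document}
\maketitle

\begin{abstract}
Robust optimal transport replaces one or both marginal constraints of optimal transport by a Kullback--Leibler penalty of weight $\tau$. For measures with $n$ atoms, Le et al.\ proved that an $\varepsilon$-approximate plan can be found in $\bigOtil(\tau n^2/\varepsilon)$ operations. We give a Las Vegas algorithm that finds an \emph{exactly optimal} plan in $n^{2+o(1)}$ expected operations, for both the semi-constrained and the unconstrained problem. The bound holds for arbitrary real data and involves neither $\tau$, nor the costs, nor the masses. Its exponent is optimal. The best published bound that we know for the exact semi-constrained problem is $\bigO(n^4\log n)$.
\end{abstract}

\section{Introduction}

Optimal transport (OT) has to move every unit of mass, so a few outliers can dominate its value. A common remedy is to penalize deviations from the marginals instead of forbidding them~\cite{Chizat}. Le et al.~\cite{Le} studied two problems of this kind with Kullback--Leibler (KL) penalties: robust semi-constrained OT (RSOT) and robust unconstrained OT (ROT). Their main theorem, which builds on~\cite{Pham}, states that a Sinkhorn iteration finds an $\varepsilon$-approximation of RSOT in time
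\begin{equation}\label{eq:old}
\bigO\Big(\frac{\tau n^2}{\varepsilon}\log(n)\Big[\log\Big(\frac{\tau\mnorm{C}}{\varepsilon}\Big)+\log\log n\Big]\Big).
\end{equation}
They proved the same bound for ROT.

Three lines of work bear on this result. The first develops other first-order methods for unbalanced OT, such as gradient extrapolation~\cite{GEM} and locally accelerated semi-dual methods~\cite{Genans}. The second views transport as a network flow problem. Linear flow problems with polynomially bounded integer data can be solved in nearly linear time on dense graphs~\cite{Dense}. A broad class of convex flow problems can be solved in almost-linear time, provided that the data and the inverse accuracy are quasi-polynomially bounded~\cite{CKLPPS}. None of these methods finds an exact solution for real data in a number of steps that depends only on $n$.

The third line concerns exact solutions. The network simplex method of~\cite{Simplex} terminates finitely for KL penalties, and has complexity bounds for quadratic ones. Moreover, RSOT coincides with Shmyrev's program~\cite{Shmyrev} for the linear Fisher market with budgets $b_j$ and utilities $a_ie^{-C_{ij}/\tau}$. The algorithms of Orlin~\cite{OrlinFisher} and V\'egh~\cite{Vegh} therefore solve it in $\bigO(n^4\log n)$ operations. For comparison, the classical bound for standard OT with real data is $\bigO(n^3\log n)$~\cite{Orlin}.

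\textbf{Our Contribution:} We show that an exact solution costs hardly more than reading the cost matrix.
\begin{itemize}
\item[(1)] \textbf{On robust semi-constrained optimal transport,} we compute an optimal plan in $n^{2+o(1)}$ expected operations (Theorem~\ref{thm:rsot}). This removes $\varepsilon$, $\tau$ and $\mnorm{C}$ from~\eqref{eq:old}, including from the logarithms, and lowers the exponent for exact computation to the optimal value $2$.
\item[(2)] \textbf{On robust unconstrained optimal transport,} the same algorithm gives the same bound, and it also solves KL-unbalanced OT between probability vectors (Theorem~\ref{thm:rot}).
\end{itemize}

The proof uses three published results as black boxes~\cite{Det,CKLMP,KMP}, which are stated in Appendix~\ref{app:tools}. It also borrows several ideas. Contracting tight arcs and charging work to nodes with large supply comes from Orlin~\cite{Orlin}. Potential reduction along minimum-ratio cycles, with a hierarchy of periodic rebuilds, comes from~\cite{CKLPPS}. We use piecewise linear proximity in the spirit of~\cite{HS}, nested optimal cuts as in~\cite{GGT}, and random costs to break ties as in~\cite{DS}. Our clustering combines least-element sketches~\cite{Cohen} with the random choice of parents used for dynamic spanners~\cite{BKS}. The outer recursion has the shape of the half-GCD algorithm~\cite{Schonhage}.

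\textbf{Organization:} Section~\ref{sec:background} recalls the two problems and writes their optimality conditions on a network. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\KL(x\|z)=\sum_i[x_i\log(x_i/z_i)-x_i+z_i]$. An \emph{operation} is an arithmetic operation or comparison on reals, an evaluation of $\exp$ or $\log$, a memory access, or a draw of a uniform random number. Sinkhorn iterations are counted in~\eqref{eq:old} with the same unit costs. We round a number to an integer only when it is polynomially bounded, which takes $\bigO(\log n)$ comparisons. Throughout, $n$ exceeds an absolute constant. For a vector $f$ on the arcs of a directed graph, $\dv f$ is outflow minus inflow.

\section{Background on Robust Optimal Transport}\label{sec:background}

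Let $\aA,\bB\in\RR^n$ be probability vectors with positive entries, let $C\in\RR_+^{n\times n}$, and let $\tau>0$. The two problems are
\begin{align}
\text{RSOT:}\quad&\min_{X\ge0,\ X^\top\one=\bB}\ \langle C,X\rangle+\tau\KL(X\one\|\aA),\label{eq:rsot}\\
\text{ROT:}\quad&\min_{X\ge0,\ \|X\|_1=1}\ \langle C,X\rangle+\tau\KL(X\one\|\aA)+\tau\KL(X^\top\one\|\bB).\label{eq:rot}
\end{align}
Unbalanced OT (UOT) is~\eqref{eq:rot} without the constraint $\|X\|_1=1$. After dividing $C$ by $\tau$, we assume that $\tau=1$.

\textbf{Networks with Elastic Supplies:} Let $V=I\cup J$, where the \emph{sources} $I$ index the rows and the \emph{sinks} $J$ index the columns. Each node has a nonincreasing \emph{supply function}:
\[
s_i(t)=a_ie^{-t}\quad(i\in I),\qquad
s_j(t)=\begin{cases}-b_j&\text{for RSOT},\\-b_je^{t}&\text{for ROT}\end{cases}\quad(j\in J).
\]
A \emph{network} is a directed multigraph on $V$ with real arc costs $c_e$. The \emph{slack} of $e=(u,v)$ at $y\in\RR^V$ is $\slack_e(y)=c_e-y_u+y_v$. The \emph{complete network} has an arc $(i,j)$ of cost $C_{ij}$ for every $i\in I$ and $j\in J$.

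\begin{definition}[\textbf{$\delta$-equilibrium}]
Let $\delta\ge0$. A vector $y$ is a $\delta$-equilibrium of a network if all its slacks are at least $-\delta$ and there is a flow $f\ge0$, supported on arcs of slack at most $\delta$, with $(\dv f)_v=s_v(y_v)$ for all $v$. We call $f$ a witness. An equilibrium is a $0$-equilibrium.
\end{definition}

\begin{lemma}\label{lem:start}
The complete network has an equilibrium $y^*$. A witness $X$ of any equilibrium solves RSOT, or, with the ROT supplies, solves UOT while $X/\|X\|_1$ solves ROT. A vector $y^0$ with $\mnorm{y^0-y^*}\le\log n$ can be computed in $\bigO(n^2\log n)$ operations.
\end{lemma}

The proof is in Appendix~\ref{app:tools}. The link between ROT and UOT by normalization was observed in~\cite{Le}. From now on we fix $y^*$ and write $\sigma_{ij}=C_{ij}-y_i^*+y_j^*\ge0$.

\section{Exact Robust Optimal Transport and its Computational Complexity}\label{sec:main}

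\subsection{Robust Semi-constrained Optimal Transport}

Both the masses and the slacks $\sigma_{ij}$ may be spread over arbitrarily many orders of magnitude. We deal with the masses first, by a routine that reduces the error of any guess by a polynomial factor, whatever the size of that error.

\begin{proposition}[\textbf{Refinement}]\label{prop:refine}
Given a network $\Nn$ with $m\le n^3$ arcs and a vector $\bar y$, the routine $\textsc{Refine}(\Nn,\bar y)$ uses $(m+n)n^{o(1)}$ operations and returns a vector $y$ and a number $R\ge0$. If $y^*$ is a $\delta$-equilibrium of $\Nn$, then with probability at least $1-n^{-5}$,
\[
\mnorm{y-y^*}\le\max\{R,72n\delta\},\qquad R\le n^{-12}\big(\mnorm{\bar y-y^*}+\delta\big).
\]
The routine does not need to know $\delta$.
\end{proposition}

The proof takes up Appendices~\ref{app:linear} and~\ref{app:refine}. We will refine about $n$ times, so most calls must be made on networks much smaller than the complete one. These networks are built from short walks along nearly tight edges.

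\textbf{Least Walks:} For $\theta\ge0$, let $G_\theta$ be the undirected bipartite graph with edges $\{ij:\sigma_{ij}\le\theta\}$. It has no isolated node, since all supplies are nonzero. Put
\[
k=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad q=\big\lceil7n^{1/k}\log n\big\rceil .
\]
For $\alpha\in[q]$ and $0\le t<2k$, draw independent uniformly random orders $\prec_{\alpha,t}$ of $V$. A \emph{layer} is a pair $(\alpha,r)$ with $r\in\{0,2,\dots,2k-2\}$, and a \emph{slot} is a layer together with a node $v$.

To a slot we attach a walk $(w_0,w_1,\dots)$ of $G_\theta$ that ends at $v$. It has length $r$ if $v$ is a sink and $r+1$ if $v$ is a source, and it may repeat nodes and edges. Among all such walks we take the lexicographically least, where position $t$ is compared by $\prec_{\alpha,t}$. When the layer is understood, we write $\rt_\theta(v)=w_0$ and compare roots by $\prec_{\alpha,0}$.

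The \emph{offset} $o(v)$ is obtained by adding $C_{ij}$ for each step of the walk from a sink $j$ to a source $i$, and subtracting $C_{ij}$ for each step from $i$ to $j$. Thus
\begin{equation}\label{eq:offset}
|y_v^*-y_{w_0}^*-o(v)|\le(2k-1)\max\{\sigma_{ij}:ij\text{ lies on the walk}\},
\end{equation}
where an empty maximum is zero. The algorithm keeps a \emph{state}, consisting of a number $\theta$ and one walk per slot. The state is \emph{correct} if these are the least walks of $G_\theta$. It starts at $\theta_0=\mnorm{C}+2\mnorm{y^0}+2\log n$, where $G_{\theta_0}$ is complete.

\textbf{Measuring Progress:} The following quantities appear only in the analysis. For a source $i$ and a given layer, let
\[
N_\theta(i)=\#\{j\in J:\ \sigma_{ij}\le8k\theta,\ \rt_\theta(j)\preceq\rt_\theta(i)\}.
\]
The predecessor of $i$ on its walk is counted, so $N_\theta(i)\ge1$. The \emph{signature} of a slot is its walk, together with $\lfloor\log_2N_\theta(i)\rfloor$ if its node is a source $i$. Let $P(\theta)$ be the total number of signature changes as the threshold decreases from $\theta_0$ to $\theta$. This is a nonincreasing, right-continuous step function, so for $L\ge1$ we may define
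\begin{equation}\label{eq:delta}
\delta(\theta,L)=\min\{t\in[0,\theta]:P(t)<P(\theta)+L\}.
\end{equation}

Algorithm~\ref{alg:advance} approximates $y^*$ at the scale $\delta(\theta,L)$. Its subroutines \textsc{Tree}, \textsc{Model} and \textsc{Update} are defined in Appendix~\ref{app:main}.

\begin{algorithm}[t]
\caption{$\textsc{Advance}(L)$}\label{alg:advance}
\begin{algorithmic}
\STATE \textbf{Input:} a power of two $L$, and the current state
\IF{$L=1$}
\STATE \textbf{return} \textsc{Tree}
\ENDIF
\STATE $\Nn\gets\textsc{Model}(L)$
\STATE $(y^1,R^1)\gets\textsc{Refine}(\Nn,\textsc{Advance}(L/2))$
\STATE $\theta'\gets\xi R^1$, where $\xi$ is uniform in $[n^7]$
\STATE $\textsc{Update}(y^1,\theta',L)$
\STATE $(y^2,R^2)\gets\textsc{Refine}(\Nn,\textsc{Advance}(L/2))$
\STATE undo the changes made by \textsc{Update}
\STATE \textbf{return} $y^1$ if $R^1\le R^2$, and $y^2$ otherwise
\end{algorithmic}
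\end{algorithm}

\begin{theorem}\label{thm:rsot}
There is a randomized algorithm that, for all $C,\aA,\bB,\tau$, returns an optimal solution of the RSOT problem~\eqref{eq:rsot}, together with an equilibrium that certifies it. Its expected number of operations is $n^{2+o(1)}$, where the $o(1)$ term depends only on $n$.
\end{theorem}

\begin{proof}[Proof Sketch]
The complete proof is in Appendix~\ref{app:main}. The order in which edges leave $G_\theta$ does not depend on the random orders, and this gives $\EE P(0)=n^{1+o(1)}$. While fewer than $L$ walks change, the offsets predict $y^*$ relative to the roots at all but $L$ nodes. Most arcs between nodes with a common root can then be replaced by paths of length two through that root. The result is a network with $n^{1+o(1)}L$ arcs that has $y^*$ as an $n\delta(\theta,L)$-equilibrium.

The first recursive call passes $L/2$ signature changes. Refinement makes its answer accurate enough to identify the next graph $G_{\theta'}$, and the second call passes the remaining $L/2$ changes. The cost obeys $T(L)=2T(L/2)+n^{1+o(1)}L$. For $L>P(0)$ we have $\delta(\theta_0,L)=0$, so the output is exactly $y^*$. A plan is then found on a sparse set of tight arcs.
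\end{proof}

\begin{remark}
The exponent $2$ cannot be lowered, even for an $\varepsilon$-approximation. Take uniform $\aA$ and $\bB$. Put one zero in each column of $C$, in an independent random row, and set the other entries to $4(\varepsilon+\tau\log n)$. The optimal value is at most $\tau\log n$, so an $\varepsilon$-approximation places at least three quarters of its mass on the zeros. Its column maxima therefore locate at least $n/2$ zeros, and finding that many requires reading $\Omega(n^2)$ entries.
\end{remark}

\subsection{Robust Unconstrained Optimal Transport}

Only Lemma~\ref{lem:start} needs separate arguments for the two choices of sink supplies. All other proofs cover both at once, which gives the following result.

\begin{theorem}\label{thm:rot}
An optimal solution of the ROT problem~\eqref{eq:rot}, and one of the corresponding UOT problem, can be computed in $n^{2+o(1)}$ expected operations, uniformly in $C,\aA,\bB,\tau$.
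\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Up to a subpolynomial factor, both robust transport problems have complexity $n^2$, whether one asks for an approximate plan or an exact one. The result is theoretical: the dynamic graph structures make that factor large, and we do not propose the algorithm as a practical replacement for Sinkhorn iterations. We count operations on reals, including $\exp$ and $\log$, and make no claim about bit complexity. By contrast, \cite{OrlinFisher,Vegh} use only rational arithmetic once the utilities are formed. We leave open a deterministic version and an extension to the robust barycenters of~\cite{Le}.

\newpage
\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

Appendix~\ref{app:tools} states the cited tools and proves Lemma~\ref{lem:start}. Appendix~\ref{app:linear} solves linear problems with small integer costs and real supplies. Appendix~\ref{app:refine} derives Proposition~\ref{prop:refine} from this, and Appendix~\ref{app:main} proves the theorems.

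\section{Cited Tools and the Starting Point}\label{app:tools}

\subsection{Cited Tools}

\begin{fact}[\cite{Det}, following \cite{CKLPPS}]\label{fact:static}
A minimum-cost flow on $m$ arcs, with integer data bounded by $W$, can be found deterministically in time $m^{1+o(1)}\log^2W$. In the same time one can find a negative cycle, or integer potentials with nonnegative slacks.
\end{fact}

In the next two facts, $G$ is a graph with $\bigO(m)$ nodes and edges that undergoes edge insertions and deletions. Its edges have lengths $\ell_e\in[m^{-\bigO(1)},m^{\bigO(1)}]$ and gradients $|g_e|\le m^{\bigO(1)}$. A walk may use an edge in either direction, collecting gradient $g_e$ forwards and $-g_e$ backwards. The \emph{ratio} of a closed walk is its total gradient divided by its total length. Both structures are deterministic. They take time $m\kappa$ to initialize and amortized time $\kappa$ per update, for some $2\le\kappa=m^{o(1)}$.

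\begin{fact}[Dynamic minimum-ratio cycles \cite{CKLMP}]\label{fact:cycle}
Fix a target $\gamma\in[m^{-\bigO(1)},m^{\bigO(1)}]$. One can explicitly maintain a forest that is mapped into $G$, each forest edge going to an edge or to a single node, with at most $\kappa$ forest edges going to any one edge. Whenever $G$ has a closed walk of ratio at most $-\gamma$, the structure returns a closed walk of ratio at most $-\gamma/\kappa$, given as at most $\kappa$ forest paths and single edges.
\end{fact}

\begin{fact}[Dynamic vertex sparsifiers \cite{KMP}]\label{fact:sparsifier}
Under updates to $G$ and to a set $A$ of terminals, one can maintain a graph with at most $\kappa|A|$ nodes and edges that contains $A$, and in which the distance between any two terminals is between $1$ and $\kappa$ times their distance in $G$.
\end{fact}

We store the forest of Fact~\ref{fact:cycle} in dynamic trees~\cite{ST}. We also keep the history of every memory cell, so past versions can be read with logarithmic overhead. In $m^{o(1)}$ operations we can then do each of the following:
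\begin{itemize}
\item find the length and gradient of a returned walk;
\item add a multiple of the walk just returned to a running flow vector;
\item read one coordinate of any past version of that vector;
\item sample an edge traversal of any past walk, with probability proportional to its length.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:start}}

RSOT has a minimizer by compactness, and UOT has one by coercivity. The penalized marginals of a minimizer $X$ are positive, because $t\log t$ has slope $-\infty$ at zero. Put $y_i=\log(a_i/(X\one)_i)$. Put $y_j=\max_i(y_i-C_{ij})$ for RSOT and $y_j=\log((X^\top\one)_j/b_j)$ for UOT. The first-order conditions say precisely that $y$ is an equilibrium with witness $X$, and by convexity these conditions are also sufficient. In the UOT case, the gradient of the objective at $X/\|X\|_1$ has entries $C_{ij}-y_i+y_j-2\log\|X\|_1$. These are minimal on the support of $X$, so $X/\|X\|_1$ solves ROT.

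Let $X^*$ be a witness of $y^*$.

\textbf{Starting point for RSOT.} Order the sinks so that $b_1\ge\dots\ge b_n$, and define
\[
F_j(y,t)=\max_{i\in I}\Big[\min\Big\{\log\frac{a_i}{b_j}+t,\ \min_{l\in J,\,l<j}(C_{il}+y_l)\Big\}-C_{ij}\Big].
\]
Set $y_j^0=F_j(y^0,0)$ for the sinks in this order, and then $y_i^0=\min_j(C_{ij}+y_j^0)$. This takes $\bigO(n^2)$ operations.

Fix a sink $j$. A source $i$ either ships to some $l<j$, so that $y_i^*=C_{il}+y_l^*$, or ships at most $nb_j$ in total, so that $y_i^*\ge\log(a_i/b_j)-\log n$. Since $y_j^*\ge y_i^*-C_{ij}$, we get $y_j^*\ge F_j(y^*,-\log n)$.

Next take $i$ with $X^*_{ij}\ge b_j/n$. Then $y_j^*=y_i^*-C_{ij}$, $y_i^*\le\log(a_i/b_j)+\log n$, and $y_i^*\le C_{il}+y_l^*$ for all $l$. Hence $y_j^*\le F_j(y^*,\log n)$.

The function $F_j$ is $1$-Lipschitz in $(y,t)$ for the maximum norm, so induction gives $|y_j^0-y_j^*|\le\log n$. The bound for sources follows from $y_i^*=\min_j(C_{ij}+y_j^*)$.

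\textbf{Starting point for ROT.} Use the variables $z_i=\log a_i-y_i$ and $z_j=\log b_j+y_j$. The constraints become $z_i+z_j\ge\log(a_ib_j)-C_{ij}$, and $e^{z_v^*}$ is the mass of $X^*$ at $v$. Give all nodes a common value and lower it from $+\infty$. Whenever a constraint becomes tight, freeze its endpoints. With a heap this takes $\bigO(n^2\log n)$ operations. The result $z^0$ is feasible, and each node $w$ has a neighbor $w'$, tight for $z^0$, with $z^0_{w'}\ge z^0_w$.

Let $h=z^*-z^0$ and $D=\mnorm{h}$. Since $z^*$ is feasible, $h_w=-D$ implies $h_{w'}=D$. So some node has $h_v=D$; choose such a $v$ with $z_v^*$ largest. Let $w$ exchange at least a $1/n$ fraction of the mass of $v$ in $X^*$. Then $z_w^*\ge z_v^*-\log n$. The pair $vw$ is tight for $z^*$, so $h_w=-D$. Consequently
\[
z_v^*\ge z_{w'}^*=z_{w'}^0+D\ge z_w^0+D=z_w^*+2D\ge z_v^*-\log n+2D,
\]
and $D\le\frac12\log n$. \qed

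\section{Linear Problems with Real Supplies}\label{app:linear}

The notation of this appendix is local to it. Consider a directed graph with $m$ arcs and integer costs $|c_e|\le W\le m^{\bigO(1)}$. Assume that a node $v_0$ is joined to every other node, in both directions, by arcs of cost $W$. For an arbitrary real vector $d$, consider
\begin{equation}\label{eq:lp}
\max\ \langle d,p\rangle\quad\text{subject to}\quad p_{v_0}=0,\qquad p_u-p_v\le c_e\ \text{ for all arcs }e=(u,v).
\end{equation}

\begin{proposition}\label{prop:lp}
In $m^{1+o(1)}$ operations, and with probability at least $1-m^{-6}$, one can find an integral optimal solution of~\eqref{eq:lp} or report that it is infeasible.
\end{proposition}

Feasibility is tested by Fact~\ref{fact:static}. Choose $d_{v_0}$ so that $d$ sums to zero. For the analysis, fix an integral optimum $p^*$, with slacks $\sigma_e\in\{0,\dots,3W\}$. By duality there is a flow $f^*\ge0$ with $\dv f^*=d$ that is supported on $\{\sigma_e=0\}$.

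The algorithm finds arcs with $\sigma_e=0$ and \emph{contracts} them. This means that it imposes $p_u-p_v=c_e$, merges $u$ and $v$, adds their entries of $d$, adjusts the costs so that slacks are preserved, and discards loops. The properties of $p^*$ and $f^*$ persist. Always moving the arcs of the side with smaller original total degree costs $\bigO(m\log m)$ edge updates overall.

We stop when the contracted vector $d$ is zero. Any feasible $p$ that is tight on the contracted arcs then has the same value as $p^*$, and Fact~\ref{fact:static} finds an integral one.

Each surviving arc has a weight $x_e\in[1/(3W),U)$, where $U=m^8$, and initially $x_e=1/(3W)$. The weights need not form a flow. Put
\[
\ell_e=1/x_e,\qquad g_e=c_e-\ell_e,\qquad \Phi=\sum_e\big[\sigma_ex_e+\log(2U/x_e)\big].
\]
Every term of $\Phi$ is nonnegative, so contraction cannot increase $\Phi$. Initially $\Phi=\bigO(m\log m)$. For a vector $z$ with zero sum, define the norm
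\[
\|z\|_\ell=\min\Big\{\sum_e\ell_e|f_e|:\dv f=z\Big\},\qquad\text{so that}\qquad \mnorm{z}/U\le\|z\|_\ell\le3Wm\|z\|_1 .
\]

\subsection{Useful Lemmas}

A \emph{routing} of $z$ is a nonnegative combination of walks, possibly using auxiliary edges, whose net flow on the true arcs has divergence $z$. Its \emph{length} is the weighted total length of the walks at the time it is built. An arc is \emph{stale} for a routing if its weight has been modified since that time. The \emph{live flow} of the routing is its net flow on the surviving arcs that are not stale.

\begin{lemma}\label{lem:route}
If $z$ has zero sum and $t$ nonzero entries, then a routing of $z$ of length at most $\kappa'\|z\|_\ell$, where $\kappa'=\bigO(\kappa^2)$, can be built in amortized $tm^{o(1)}$ operations. Afterwards, in $m^{o(1)}$ operations, we can read its flow on an arc, or sample a traversal with probability proportional to coefficient times original length.
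\end{lemma}

\begin{proof}
We first route one unit from $u$ to $v$. Keep $\bigO(\log m)$ copies of Fact~\ref{fact:cycle}, with zero gradients and dyadic targets. Temporarily insert an auxiliary edge $(v,u)$ of length $1/U$ and gradient $-1$. Some closed walk has ratio at most $-1/(2\operatorname{dist}(u,v))$. Some copy therefore returns a walk that uses the auxiliary edge a net number $\nu\ge1$ of times and has length at most $4\kappa\nu\operatorname{dist}(u,v)$. Divide this walk by $\nu$.

For general $z$, write $z=z'+z''$, where $z'$ is a zero-sum rounding of $z$, on the same support, to multiples of $\mnorm{z}/m^{\bigO(1)}$. For a large enough exponent, $z''$ can be sent directly to one node of the support at cost at most $\|z\|_\ell$.

Make the support the terminal set in Fact~\ref{fact:sparsifier}. By Fact~\ref{fact:static}, find a cheapest flow for $z'$ in the sparsifier, with lengths rounded within a factor two. Decompose it into paths by dynamic trees, recording only endpoints and amounts. This expresses $z$ through $tm^{o(1)}$ pairs, for which the sum of amount times distance is $\bigO(\kappa)\|z\|_\ell$. Route each pair as above and add it to the running flow vector. The net flow of the routing is the difference of two versions of that vector.
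\end{proof}

Let $\eta\le1/2$. To \emph{apply} a family of routings of total length $\lambda$, sample one traversal from their union as in Lemma~\ref{lem:route}. Do nothing if its edge is auxiliary, discarded, or stale for its routing. Otherwise multiply $x_e$ by $1+\eta$ for a forward traversal and by $1-\eta$ for a backward one. If $x_e$ falls below $1/(3W)$, raise it to that value. If it reaches $U$, contract $e$.

\begin{lemma}\label{lem:drift}
If $f$ is the sum of the live flows of the family, then applying the family changes $\Phi$ in expectation by at most $\frac{\eta}{\lambda}\sum_e(\sigma_e-\ell_e)f_e+\eta^2$.
\end{lemma}

\begin{proof}
Multiplying $x_e$ by $1\pm\eta$ changes $\Phi$ by at most $\pm\eta(\sigma_ex_e-1)+\eta^2$. The probability of a forward update of $e$ minus that of a backward update is $f_e\ell_e/\lambda$. Raising $x_e$ to $1/(3W)$ does not increase $\Phi$, since $\sigma_ex-\log x$ is nonincreasing for $x\le1/(3W)$.
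\end{proof}

\subsection{Proof of Proposition~\ref{prop:lp}}

Set
\[
Q_0=\Big\lceil\sqrt{\log m/\log\kappa}\Big\rceil,\quad\Gamma=\lceil m^{1/Q_0}\rceil,\quad K=(4\kappa')^{Q_0+1},\quad\gamma=\frac1{4K},\quad\eta=\frac{\gamma}{2\kappa}.
\]
Then $\Gamma$, $K$ and $1/\eta$ are $m^{o(1)}$. A further parameter $Z=m^{o(1)}$ is chosen below.

\textbf{Epochs.} At the start of an epoch let $\Delta=\mnorm{d}$. The epoch ends once contractions make $\mnorm{d}\le\Delta/2$. Call a node \emph{active} if $|d_v|\ge\Delta/(300Wm^2U)$ at the start. Obtain $\hat d$ from $d$ by moving all other entries to one active node. Contractions act on $\hat d$ as on $d$. Throughout the epoch,
\begin{equation}\label{eq:dhat}
\|\hat d-d\|_1\le\frac{\Delta}{150WmU},\qquad\|\hat d\|_\ell\ge\frac{\Delta}{4U}.
\end{equation}

Let $Q\le Q_0$ be least such that $\Gamma^Q$ is at least the number of active nodes, and put $T_j=\Gamma^{Q-j}$ for $0\le j\le Q$. Fewer than $2m$ nodes ever exist. Each has a fixed entry of $d$, and so is active in $\bigO(\log m)$ epochs. Hence the sum of $T_0$ over all epochs is at most some $M=\bigO(\Gamma m\log m)$. Active nodes are listed with a heap.

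\textbf{Steps.} For each level $j=0,\dots,Q$ we keep a routing, possibly empty, with length $\lambda_j$ and live flow $f_j$. We also keep the sparse vector $d^j=\hat d-\sum_{i<j}\dv f_i$. To \emph{rebuild} level $j$ is to replace its routing by a fresh routing of $d^j$ from Lemma~\ref{lem:route}, and to empty all levels $i>j$. Step $t=0,1,\dots$ of the epoch has three parts.
\begin{enumerate}
\item Rebuild the smallest level $j$ for which $T_j$ divides $t$.
\item Draw $\xi$ uniformly from $[0,1]$. Go through the levels with $\xi\le Z/T_j$ in increasing order, computing a fresh routing of $d^j$ for each. At the first one where $\lambda_j>\Delta/(4U)$ and the fresh length is at most $\lambda_j/2$, rebuild with that routing and stop. Call this an \emph{improvement}.
\item If Fact~\ref{fact:cycle}, with gradients $g$ and target $\gamma$, returns a closed walk of ratio at most $-\gamma/\kappa$, apply that walk. Otherwise apply the routings of all levels together.
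\end{enumerate}
After part~1, and again after part~2, the flow $f=\sum_jf_j$ has divergence $\hat d$.

A step makes at most one arc stale. This changes each $d^j$ at two nodes, by amounts that Lemma~\ref{lem:route} lets us read. For $j\ge1$ the vector $d^j$ is reset to zero every $T_{j-1}$ steps, so it has at most $2\Gamma T_j$ nonzero entries. The vector $d^0$ has at most $T_0$. Level $j$ is routed at an expected rate of at most $(1+Z)/T_j$ per step. So a step costs $m^{o(1)}$ operations in amortized expectation, apart from $Mm^{o(1)}$ operations in total at the starts of epochs.

\textbf{The routings are short at most steps.} Call level $j$ \emph{long} if
\[
\lambda_j>\max\{2\kappa'\|d^j\|_\ell,\ \Delta/(4U)\},
\]
and call a step \emph{bad} if some level is long after part~2. Put $S_j=\|\hat d\|_\ell+\sum_{i<j}\lambda_i$. Live flows use only arcs whose lengths have not changed, so $\|d^j\|_\ell\le S_j$. If the step is not bad, then~\eqref{eq:dhat} gives $S_{j+1}\le4\kappa'S_j$, and hence
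\begin{equation}\label{eq:short}
\lambda:=\sum_j\lambda_j\le K\|\hat d\|_\ell .
\end{equation}

At all times $\|d^j\|_1\le\|\hat d\|_1+2U\sum_{i<j}\lambda_i$. By induction on $j$, all lengths in the epoch are at most $m^{\bigO(Q_0)}\Delta$. Between consecutive multiples of $T_j$, the length $\lambda_j$ never increases. So level $j$ has at most $H=\bigO(Q_0\log m)$ improvements in such a period. Give an improvement at level $j$ the credit $T_j$. The first $t$ steps of the algorithm then earn total credit at most $(Q_0+1)H(t+M)$.

Suppose that $j$ is the smallest long level just before part~2. If $\xi\le Z/T_j$, then some level $i\le j$ is improved. This earns credit at least $T_j$ and leaves no level long. Part~2 never creates a long level. So a step can be bad only if such a $j$ exists and $T_j>Z$, and in that case its conditional expected credit is at least $Z$. Take $Z=8\kappa(Q_0+1)H$. For every bounded stopping time $t^*$,
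\begin{equation}\label{eq:bad}
\EE[\text{number of bad steps among the first }t^*]\le\frac{\EE t^*+M}{8\kappa}.
\end{equation}

\textbf{Decrease of the potential.} For a closed walk with flow $f$ we have $\sum_e(\sigma_e-\ell_e)f_e=\langle g,f\rangle$. If part~3 applies a closed walk, Lemma~\ref{lem:drift} therefore bounds the expected change of $\Phi$ by $-\eta\gamma/\kappa+\eta^2=-\eta^2$.

Otherwise no closed walk has ratio at most $-\gamma$. The costs $\pm g_e+\gamma\ell_e$ then have no negative cycle, so there is a vector $p$ with
\[
|c_e-p_u+p_v-\ell_e|\le\gamma\ell_e\qquad\text{for every arc }e=(u,v).
\]
Since $f^*$ is nonnegative and supported on $\{\sigma_e=0\}$,
\[
\langle d,p^*-p\rangle=\sum_{e=(u,v)}f_e^*(c_e-p_u+p_v)\ge(1-\gamma)\|d\|_\ell .
\]
The vector $p^*-p$ changes by at most $6W$ along an arc, and the graph is connected. Using~\eqref{eq:dhat}, we obtain
\[
\langle\hat d,p^*-p\rangle\ge(1-\gamma)\|\hat d\|_\ell-9Wm\|\hat d-d\|_1\ge\tfrac12\|\hat d\|_\ell .
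\]
For $f=\sum_jf_j$ it follows that
\[
\sum_e(\sigma_e-\ell_e)f_e=\sum_{e=(u,v)}(c_e-p_u+p_v-\ell_e)f_e-\langle\hat d,p^*-p\rangle\le\gamma\lambda-\tfrac12\|\hat d\|_\ell .
\]
If the step is not bad, then~\eqref{eq:short} and Lemma~\ref{lem:drift} bound the expected change by $-\eta\gamma+\eta^2\le-\eta^2$. If it is bad, the bound is $\eta\gamma+\eta^2\le-\eta^2+4\kappa\eta^2$.

\textbf{Correctness and complexity.} Let $t^*$ be the first time at which the algorithm finishes, is about to contract an arc with $\sigma_e>0$, or has made $m^2$ steps. Summing the expected changes and using~\eqref{eq:bad} gives
\[
\EE\Phi_{t^*}+\tfrac12\eta^2\,\EE t^*\le\Phi_0+\tfrac12\eta^2M\le m^{1+o(1)} .
\]
So the expected work up to $t^*$ is $m^{1+o(1)}$. Just before a wrong contraction we have $\Phi\ge\sigma_ex_e\ge U$, so this event has probability at most $m^{-7+o(1)}$. Abandon a run when it exceeds four times the bound on its expected work, and make up to $\bigO(\log m)$ independent runs. This proves the proposition. \qed

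\section{Refinement: Omitted Proofs}\label{app:refine}

Throughout this appendix $y^*$ is a $\delta$-equilibrium of $\Nn$, with witness $f^*$. For a guess $\bar y$ we write
\[
h^*=y^*-\bar y,\qquad D=\mnorm{h^*},\qquad r_e=\slack_e(\bar y),
\]
so that $\slack_e(y^*)=r_e-h_u^*+h_v^*$ for $e=(u,v)$.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:gap}
\begin{itemize}
\item[(a)] Let $z\in\RR^V$, $\beta\ge0$ and $\max_vz_v>t+2n\beta$. There is a nonempty set $S$ such that $z>t$ on $S$, and $z_u-z_v>\beta$ whenever $u\in S$ and $v\notin S$.
\item[(b)] If $S\ne\emptyset$ and $t_v>t_v'$ for all $v\in S$, then $\sum_Ss_v(t_v)\ge0\ge\sum_Ss_v(t_v')$ is impossible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Sort the entries in decreasing order and cut at the first gap larger than $\beta$. If there is none, take $S=V$. (b) The first inequality forces $S$ to contain a source, and the supply of a source is strictly decreasing.
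\end{proof}

\begin{lemma}[\textbf{Finding the scale}]\label{lem:scale}
If $D\le2\log n$, then $\bigO(\log n)$ calls to Proposition~\ref{prop:lp}, on $\bigO(m+n)$ arcs, give a number $\widehat D$ with
\[
\widehat D\le2n^3D+\delta,\qquad D\le2n^2\widehat D+4n\delta .
\]
\end{lemma}

\begin{proof}
Let $w_v=|s_v'(\bar y_v)|$, $w(S)=\max_{v\in S}w_v$ and $\bar s(S)=\sum_{v\in S}s_v(\bar y_v)$. Between $\bar y_v$ and $y_v^*$ we have $w_v/n^2\le|s_v'|\le n^2w_v$.

Let $E_\rho=\{e:r_e\le\rho\}$. Define $\psi(\rho)$ as the maximum of $0$, of $\bar s(S)/w(S)$ over nonempty sets that no arc of $E_\rho$ leaves, and of $-\bar s(S)/w(S)$ over nonempty sets that no arc of $E_\rho$ enters. A quotient with zero denominator is $+\infty$ if its numerator is positive, and $0$ otherwise. The function $\psi$ is nonincreasing. Put
\[
\rho_0=\max\{0,-\min_er_e\},\qquad\widehat D=\min_{\rho\ge\rho_0}\max\{\rho,\psi(\rho)\}.
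\]

\emph{First inequality.} Take $\rho=2D+\delta$. Then $\rho\ge\rho_0$, and $f^*$ is supported on $E_\rho$. If no arc of $E_\rho$ leaves $S$, then $\sum_Ss_v(y_v^*)\le0$, so $\bar s(S)\le2n^3Dw(S)$. Sets that no arc enters are symmetric. Hence $\psi(\rho)\le2n^3D$.

\emph{Second inequality.} Let $\rho$ attain the minimum. We may assume $D>4n(\rho+\delta)$. Suppose first that $\max h^*=D$. Apply Lemma~\ref{lem:gap}(a) to $h^*$ with $t=D/2$ and $\beta=\rho+\delta$. An arc leaving $S$ has $r_e>\slack_e(y^*)+\rho+\delta\ge\rho$, so it is not in $E_\rho$. An arc entering $S$ has $\slack_e(y^*)>r_e+\rho+\delta\ge\delta$, so it carries no flow. Thus $\sum_Ss_v(y_v^*)\ge0$, the set $S$ contains a source, and $\bar s(S)\ge w(S)D/(2n^2)>0$. This gives $D\le2n^2\psi(\rho)$.

If $\min h^*=-D$, the same argument for $-h^*$ gives a set $S$ that no arc of $E_\rho$ enters, with $-\bar s(S)\ge w(S)D/(2n^2)$. If $w(S)=0$, then $S$ consists of sinks and $-\bar s(S)>0$. In either case $D\le2n^2\psi(\rho)$.

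\emph{Computation.} The minimum is attained at $\rho_0$ or at some $r_e$, so binary search needs $\bigO(\log n)$ values of $\psi$. We explain the maximum over sets that no arc leaves; for the other one, reverse the arcs and the signs.

Sort the nodes as $v_1,\dots,v_{2n}$ by increasing $w_v$. Let $\phi_t$ be the maximum of $\bar s(S)$ over the possibly empty sets $S\subseteq\{v_1,\dots,v_t\}$ that no arc of $E_\rho$ leaves. The desired value is $\max_t\phi_t/w_{v_t}$. If $S$ attains $\phi_t$ and $S'$ attains $\phi_{t+1}$, then
\[
\bar s(S\cup S')=\bar s(S')+\bar s(S)-\bar s(S\cap S')\ge\phi_{t+1},
\]
so the maximizers can be chosen nested. Now maximize $\sum_vs_v(\bar y_v)p_v$ subject to $p_u\le p_v$ for $(u,v)\in E_\rho$ and $0\le p_{v_t}\le2n+1-t$. This has the form~\eqref{eq:lp}. For integral $p$ the objective is $\sum_t\bar s(\{p\ge2n+1-t\})$, and term $t$ is at most $\phi_t$. Nested maximizers attain all these bounds at once. So the level sets of any integral optimum give every $\phi_t$.
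\end{proof}

\begin{lemma}[\textbf{Halving the error}]\label{lem:box}
Given $R>0$, one call to Proposition~\ref{prop:lp}, on $\bigO(m+n)$ arcs, gives $h$ with $\mnorm{h}\le R$. If $D\le R$ and $24n\delta\le R$, then $\mnorm{h-h^*}\le R/2$.
\end{lemma}

\begin{proof}
Let $\mu=R/(24n)$ and $\tilde r_e=\mu(\lceil r_e/\mu\rceil+1)\in[r_e+\mu,r_e+2\mu]$. Divide $[-R,R]$ into eight intervals $[t,t+R/4]$. Let $\varphi_v$ be a continuous concave function with slope $s_v(\bar y_v+t)$ on each of them. We maximize $\sum_v\varphi_v(h_v)$ subject to $\mnorm{h}\le R$ and $h_u-h_v\le\tilde r_e$.

Constraints with $r_e>2R$ are redundant and are omitted. If some $r_e<-3R$, or if the problem is infeasible, we return $h=0$. Each $\varphi_v$ is an affine function plus a nonnegative combination of seven functions $\min\{h_v,t\}$. Represent each of these by a new variable bounded above by $h_v$ and by $t$. In units of $\mu$, the problem then has the form~\eqref{eq:lp} with $W=\bigO(n)$.

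Under the hypotheses $\delta\le\mu$, and $h^*$ is feasible. Suppose that $\max(h-h^*)>R/2=R/4+2n\cdot3\mu$. Apply Lemma~\ref{lem:gap}(a) to $h-h^*$ with $t=R/4$ and $\beta=3\mu$.

An arc entering $S$ has $h_u-h_v<h_u^*-h_v^*\le\tilde r_e$, and $h>-R$ on $S$. So we may lower $h$ slightly on $S$. By optimality, the left slopes of the $\varphi_v$ on $S$ have a nonnegative sum. Each is $s_v(t_v)$ for some $t_v\ge\bar y_v+h_v-R/4>y_v^*$.

An arc that leaves $S$ and carries flow in $f^*$ would have
\[
h_u-h_v>h_u^*-h_v^*+3\mu\ge r_e+2\mu\ge\tilde r_e,
\]
which is impossible. So $\sum_Ss_v(y_v^*)\le0$, contradicting Lemma~\ref{lem:gap}(b).

If $\max(h^*-h)>R/2$, apply the same argument to $h^*-h$. Raising $h$ on $S$ shows that $\sum_Ss_v(t_v)\le0$ for some $t_v<y_v^*$. No flow enters $S$, so $\sum_Ss_v(y_v^*)\ge0$. This again contradicts Lemma~\ref{lem:gap}(b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

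Project $\bar y$ onto the box $\{y:\mnorm{y-y^0}\le\log n\}$. This does not increase $D$, and it ensures $D\le2\log n$. Compute $\widehat D$ and put $R_0=4n^2\widehat D$. If $\widehat D$ is zero or infinite, return $(\bar y,0)$; the latter case cannot occur under our hypothesis.

Otherwise, starting from $R=R_0$, repeat the following $\lceil\log_2(8n^{17})\rceil$ times: add the vector $h$ of Lemma~\ref{lem:box} to the current guess, and halve $R$. The final radius is at most $n^{-12}(D+\delta)$, by Lemma~\ref{lem:scale}.

From the moment the radius is $R$, the guess moves by at most $2R$ in total. If $D>R_0$, then Lemma~\ref{lem:scale} gives $D\le8n\delta$, so the final error is at most $24n\delta$. If $D\le R_0$, then Lemma~\ref{lem:box} keeps the error at most $R$ until the end, or until $R<24n\delta$ for the first time. In the second case the final error is at most $72n\delta$.

There are $\bigO(\log n)$ calls to Proposition~\ref{prop:lp}, each with at least $n$ arcs. This gives the stated probability. The operation count holds for every input. \qed

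\section{Sparse Models and the Main Theorems: Omitted Proofs}\label{app:main}

\subsection{Useful Lemmas}

Say that the random orders are \emph{covering} if, for every $\theta$ and every edge $ij$ of $G_\theta$, some layer has $\rt_\theta(i)=\rt_\theta(j)$.

\begin{lemma}\label{lem:walks}
The orders are covering with probability at least $1-n^{-3}$. Moreover,
\[
\EE P(0)\le\bar P:=2nqk(1+\log n)^{2k}(1+\log_2n)=n^{1+o(1)}.
\]
\end{lemma}

\begin{proof}
Fix $G_\theta$ and an edge $ij$. Let $B_r(v)$ be the set of starting points of walks of length exactly $r$ that end at $v$. Then $B_r(j)\subseteq B_{r+1}(i)\subseteq B_{r+2}(j)$. Since $|B_0(j)|=1$ and $|B_{2k}(j)|\le n$, some even $r\le2k-2$ has $|B_{r+1}(i)|\le n^{1/k}|B_r(j)|$.

In the layer $(\alpha,r)$, the two roots are the least elements of these two sets. They agree with probability at least $n^{-1/k}$, independently over $\alpha$. So the edge is uncovered with probability at most $n^{-7}$. There are at most $n^2$ distinct graphs $G_\theta$, each with at most $n^2$ edges.

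For the second claim fix a slot, and count the distinct prefixes of its walk over all $\theta$. Consider a prefix $(w_0,\dots,w_{t-1})$. For a node $w$, let $\vartheta(w)$ be the least threshold at which $(w_0,\dots,w_{t-1},w)$ extends to a walk of the required length and endpoint. If $w$ ever follows this prefix in the least walk, then $w$ is first under $\prec_{\alpha,t}$ among $\{w':\vartheta(w')\le\vartheta(w)\}$. The expected number of such $w$ is at most $\sum_{l\le n}1/l\le1+\log n$.

The set of prefixes with $t$ nodes that occur depends only on the earlier orders. By induction, the slot has at most $(1+\log n)^{2k}$ distinct walks in expectation.

As $\theta$ decreases, walks and roots only move later in their orders. So no walk recurs, and $N_\theta(i)$ can only decrease while the walk of $i$ stays fixed. Each walk therefore accounts for at most $1+\log_2n$ signatures. There are $2nqk$ slots.
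\end{proof}

\textbf{Stored lists.} Fix a layer, and write $\rt(v)$ and $o(v)$ for the values in the current state. For a source $i$ and a sink $j$ with the same root, define the \emph{residual} $r_{ij}=C_{ij}-o(i)+o(j)$. \emph{Row $i$} lists these sinks $j$ by increasing residual, and \emph{column $j$} lists these sources $i$ likewise.

For each source $i$ we keep all sinks in a balanced search tree keyed by $(\rt(j),C_{ij}+o(j))$. For each sink $j$ we keep all sources keyed by $(\rt(i),C_{ij}-o(i))$. The first $L$ entries of a row or column can be read in $\bigO(L+\log n)$ operations. Changing one walk costs $\bigO(n\log n)$ operations, and building the trees of all layers costs $n^{2+o(1)}$.

\textbf{The routine} $\textsc{Update}(y,\theta',L)$\textbf{.} Declare an edge $ij$ present if $C_{ij}-y_i+y_j\le\theta'$. Inspect all stored walks in order of increasing length. If a walk contains an absent edge, replace it by the least one-step extension, along a present edge, of the stored walks that are one step shorter and have the same $\alpha$. If no extension exists, or if $L$ walks have been replaced, undo everything and stop. Otherwise set the threshold of the state to $\theta'$.

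\begin{lemma}\label{lem:update}
\textsc{Update} and its undoing take $n^{1+o(1)}L$ operations. Suppose that the state is correct at $\theta$, that $\delta(\theta,L)\le\theta'\le\theta$, and that the present edges are exactly those of $G_{\theta'}$. Then the new state is correct at $\theta'$.
\end{lemma}

\begin{proof}
The inspection costs $\bigO(nqk^2)$ operations, and each replacement costs $\bigO(nk+n\log n)$. A least walk that survives in a subgraph is still least there, and a prefix of a least walk is a least walk to its own endpoint. By induction on the length, all computed walks are correct. Each replacement is a signature change, so there are fewer than $L$ of them.
\end{proof}

\textbf{The routine} $\textsc{Model}(L)$\textbf{.} Let $\theta$ be the threshold of the state. In each layer, let $A_i$ and $B_j$ be the $L$-th residuals of row $i$ and column $j$, when they exist. Call row $i$ \emph{heavy} if at least $2L$ of its residuals are at most $4k\theta$. Call the $L$ heavy rows with the largest $A_i$ \emph{exceptional}; if there are fewer than $L$ heavy rows, all of them are exceptional. Each layer contributes the following arcs:
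\begin{itemize}
\item[(i)] the original arcs $(i,j)$, of cost $C_{ij}$, for the first $2L$ entries of each row, the first $L$ entries of each column, and all entries of the exceptional rows;
\item[(ii)] an arc $(i,\rt(i))$ of cost $o(i)$, for each heavy row that is not exceptional;
\item[(iii)] an arc $(\rt(j),j)$ of cost $B_j-o(j)$, for each column with at least $L$ entries.
\end{itemize}
Loops are allowed. For any state, this network has $\bigO(qknL)$ arcs and is built in $n^{1+o(1)}L$ operations.

\begin{lemma}\label{lem:model}
Suppose that the orders are covering, the state is correct at $\theta$, and $L$ is a power of two. Put $\delta=\delta(\theta,L)$. Then $y^*$ is a $34k^2\delta$-equilibrium, and hence an $n\delta$-equilibrium, of $\textsc{Model}(L)$.
\end{lemma}

\begin{proof}
Fix a layer. Call a node \emph{stable} if its signature is constant on $[\delta,\theta]$. Fewer than $L$ nodes are unstable. The walk of a stable node $v$ lies in $G_\delta$, so~\eqref{eq:offset} gives
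\begin{equation}\label{eq:stable}
|y_v^*-y_{\rt(v)}^*-o(v)|\le2k\delta .
\end{equation}
For $i$ and $j$ with a common root, \eqref{eq:offset} also gives
\begin{equation}\label{eq:residual}
|r_{ij}-\sigma_{ij}|\le(4k-2)\theta,\qquad\text{and}\qquad|r_{ij}-\sigma_{ij}|\le4k\delta\ \text{ if both are stable.}
\end{equation}

\emph{Arcs of type (iii).} Let $w=\rt(j)$. Among the first $L$ entries of column $j$ there is a stable source $i$. By~\eqref{eq:stable} and $y_i^*-y_j^*\le C_{ij}$,
\[
y_w^*-y_j^*\le C_{ij}-o(i)+2k\delta\le B_j-o(j)+2k\delta .
\]

\emph{Arcs of type (ii).} We claim that $A_i\le32k^2\delta$ for every heavy row that is not exceptional. If $\theta<8k\delta$, this follows from $A_i\le4k\theta$. So assume $8k\delta\le\theta$.

Consider first a stable heavy row $i$. By~\eqref{eq:residual}, $N_\theta(i)\ge2L$. Since $2L$ is a power of two and the signature is constant, $N_\delta(i)\ge2L$ as well. A sink $j$ counted in $N_\delta(i)$ has $\sigma_{ij}\le8k\delta\le\theta$, so it is adjacent to $i$ in $G_\theta$. Therefore
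\[
\rt_\theta(i)\preceq\rt_\theta(j)\preceq\rt_\delta(j)\preceq\rt_\delta(i)=\rt_\theta(i),
\]
and $j$ belongs to row $i$. At least $L$ of these sinks are stable, and for them~\eqref{eq:residual} gives $r_{ij}\le12k\delta$. Thus $A_i\le12k\delta$.

It follows that fewer than $L$ heavy rows have $A_i>12k\delta$, and all of those are exceptional. This proves the claim.

Now let row $i$ be heavy and not exceptional, and let $w=\rt(i)$. Among its first $L$ entries there is a stable sink $j$, so
\[
y_i^*-y_w^*\le C_{ij}+o(j)+2k\delta\le o(i)+A_i+2k\delta\le o(i)+34k^2\delta .
\]
Arcs of type (i) have nonnegative slack. So every arc of the model has slack at least $-34k^2\delta$ at $y^*$.

\emph{The witness.} Let $X^*$ witness $y^*$ in the complete network, and let $X_{ij}^*>0$. Then $\sigma_{ij}=0$, so in some layer $i$ and $j$ have a common root $w$, and $r_{ij}\le4k\theta$. If this layer contributes $(i,j)$ as an arc of type (i), leave the flow on it.

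Otherwise row $i$ is heavy and not exceptional, and $r_{ij}\ge B_j$. The arcs $(i,w)$ and $(w,j)$ are then both present, with total cost $o(i)+B_j-o(j)\le C_{ij}$. Their slacks at $y^*$ sum to at most zero, so each is at most $34k^2\delta$. Send $X_{ij}^*$ along these two arcs. The divergence is unchanged.
\end{proof}

\textbf{The routine} \textsc{Tree}\textbf{.} Link each node to its root in every layer, and take a spanning forest of these links. Choose $z$ with $z_v-z_{\rt(v)}=o(v)$ on each forest link. On each component $S$, return $z+t\one$, where $t$ solves $\sum_Ss_v(z_v+t)=0$. This equation has the form $\beta e^{-t}=\beta'$ or $\beta e^{-t}=\beta'e^t$. If it has no solution, take $t=0$. The routine uses $n^{1+o(1)}$ operations.

\begin{lemma}\label{lem:advance}
Let $L\le8\bar P$ be a power of two. From any state, $\textsc{Advance}(L)$ takes $n^{1+o(1)}L$ operations and leaves the state unchanged. If the orders are covering and the state is correct at $\theta$, then with probability at least $1-7(L-1)n^{-5}$ its output satisfies
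\[
\mnorm{y-y^*}\le n^3\delta(\theta,L).
\]
\end{lemma}

\begin{proof}
The bounds on the subroutines hold for every state, so the cost satisfies $T(L)\le2T(L/2)+n^{1+o(1)}L$. The recursion has depth $\bigO(\log n)$, which gives the first claim. For the second, put $\delta=\delta(\theta,L)$ and use induction on $L$.

Let $L=1$. All nodes are stable in all layers. By~\eqref{eq:stable}, on each component $S$ of the forest the vector $y^*-z$ is within $4nk\delta$ of a constant $t_S$. As the orders are covering, no flow of $X^*$ enters or leaves $S$. Hence $\sum_Ss_v(y_v^*)=0$, and $S$ contains a source. The function $t\mapsto\sum_Ss_v(z_v+t)$ is then strictly decreasing and vanishes within $4nk\delta$ of $t_S$. So the error of \textsc{Tree} is at most $8nk\delta\le n^3\delta$.

Let $L\ge2$. By Lemma~\ref{lem:model} and Proposition~\ref{prop:refine}, except with probability $2n^{-5}$, both calls to \textsc{Refine} satisfy
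\begin{equation}\label{eq:two}
\mnorm{y^t-y^*}\le\max\{R^t,n^3\delta\},\qquad R^t\le n^{-12}\big(\mnorm{\bar y^t-y^*}+n\delta\big),\qquad t=1,2.
\end{equation}
Here $\bar y^t$ is the output of the $t$-th recursive call. These bounds hold whatever $\bar y^t$ is, even if it was computed from an incorrect state. It therefore suffices to show that $\min\{R^1,R^2\}\le n^3\delta$.

Assume that $R^1>n^3\delta$, and let $\delta_1=\delta(\theta,L/2)$. By induction and~\eqref{eq:two}, $R^1\le n^{-12}(n^3\delta_1+R^1)$, so $R^1\le2n^{-9}\delta_1$. Consequently
\[
\delta<R^1\le\theta'\le n^7R^1<\delta_1\le\theta .
\]
Also $\mnorm{y^1-y^*}\le R^1$. So \textsc{Update} can misjudge an edge $ij$ only if $|\sigma_{ij}-\theta'|\le2R^1$. For each edge this holds for at most five values of $\xi$. Except with probability $5n^{-5}$, the present edges are thus exactly those of $G_{\theta'}$, and Lemma~\ref{lem:update} makes the state correct at $\theta'$.

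Since $\theta'<\delta_1$, definition~\eqref{eq:delta} gives $P(\theta')\ge P(\theta)+L/2$. Hence
\[
P(\delta)<P(\theta)+L\le P(\theta')+L/2,
\]
that is, $\delta(\theta',L/2)\le\delta$. By induction $\mnorm{\bar y^2-y^*}\le n^3\delta$, and~\eqref{eq:two} gives $R^2\le n^3\delta$. The total failure probability is at most $2\cdot7(L/2-1)n^{-5}+7n^{-5}=7(L-1)n^{-5}$.
\end{proof}

\subsection{Detailed Proof of Theorems~\ref{thm:rsot} and~\ref{thm:rot}}

\textbf{Computing the equilibrium.} Compute $y^0$ and draw the orders. Build the correct state at $\theta_0$ by extending least walks in the complete graph one step at a time. This takes $n^{2+o(1)}$ operations.

Let $L$ be the power of two in $(4\bar P,8\bar P]$. By Lemma~\ref{lem:walks} and Markov's inequality, with probability at least $3/4-n^{-3}$ the orders are covering and $P(0)<L$. In that case $\delta(\theta_0,L)=0$. By Lemma~\ref{lem:advance}, $\textsc{Advance}(L)$ then returns exactly $y^*$ with probability $1-o(1)$. It uses $n^{2+o(1)}$ operations.

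\textbf{Computing the plan.} We need a nonnegative flow with divergence $d_v=s_v(y_v^*)$ on the arcs with $\sigma_{ij}=0$. Such a flow exists, but there may be $n^2$ of these arcs, so we first reduce their number.

Give them independent uniform costs in $[n^4]$, and solve~\eqref{eq:lp} with an extra node $v_0$ and $W=2n^5$. The minimum-cost flow problem for $d$ has an optimal dual solution bounded by $W$, given by shortest distances in an optimal residual graph. So the computed vector $p$ is an optimal dual solution. By complementary slackness, the arcs that are tight for $p$ support a flow with divergence $d$.

With probability at least $1-n^{-4n}$, no vector $p$ has $6n$ tight arcs. Indeed, there are at most $n^{12n}$ sets of $6n$ arcs. If all arcs of such a set are tight for one vector, then the costs on a spanning forest of the set determine at least $4n$ other costs. This has probability at most $n^{-16n}$.

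A maximum flow computation with real capacities on $\bigO(n)$ arcs takes $\bigO(n^2\log n)$ operations~\cite{ST}, and yields a witness $X$.

\textbf{The complexity.} Abandon the attempt if a subroutine fails or if $6n$ or more tight arcs remain. Otherwise check, in $\bigO(n^2)$ operations, that the computed vector is an equilibrium with witness $X$. If so, Lemma~\ref{lem:start} shows that $X$ is optimal for RSOT or UOT, and in the latter case that $X/\|X\|_1$ is optimal for ROT. After an unsuccessful attempt, start again with fresh randomness. Each attempt takes $n^{2+o(1)}$ operations and succeeds with probability at least $1/2$. The output is always optimal, and the expected number of operations is $n^{2+o(1)}$. \qed

\end{document}
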